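# Fractional Vertices of the Multiple Knapsack Problem with Color Constraints: Counterexamples and Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Dawande and Kalagnanam that a basic fractional optimum of the multiple knapsack problem with color constraints (MKCP) can be cut off by a minimal cover inequality, or by a facet belonging to one knapsack. The theorem is false in both forms. We give a nine-item instance, with assignment restrictions, whose unique linear programming optimum is fractional and satisfies every valid inequality involving only one knapsack.

We then give short proofs of two corrected versions. The cover form holds for all instances with a given coloring if and only if there are at most two colors or no color is repeated. The facet form holds for every coloring when the graph of fractional variables has a tree component. We also determine exactly when a color constraint defines a facet.

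**Key Words:** multiple knapsack; color constraints; fractional vertices; cover inequalities; facets.

## 1 Introduction

In the MKCP, weighted and colored items are packed into knapsacks, each of which accepts at most two colors. Dawande and Kalagnanam [2] introduced the problem to model the assignment of steel orders to surplus slabs. Forrest, Kalagnanam and Ladanyi [4] later treated it by column generation.

The main result on the linear programming relaxation in [2] is stated in two forms, the first in Sections 5 and 7 and the second in the abstract.

**(C)** Every fractional optimal vertex violates a minimal cover inequality of some knapsack.

**(F)** Every fractional optimal vertex violates a facet defining inequality in the variables of one knapsack.

**No proof of this result at full strength is possible, because (C) and (F) are both false.** We know of no earlier correction. In their place we prove the following.

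- (C) and (F) hold at a vertex if each tight color constraint contains all or none of the fractional variables of its knapsack (Theorem 4.2). This identifies exactly the colorings for which (C) is always true (Corollary 4.3). The proof is one count of equations, with no separate treatment of paths, forests and cycles.
- (F) holds for any coloring if the graph of fractional variables has a tree component (Theorem 4.5). It can fail when that graph has just one cycle.

The other two principal results of [2] concern redundant and facet defining color constraints. We reprove the first and sharpen the second to a necessary and sufficient condition. No proof below relies on a result of [2].

Section 2 gives the model and the counterexamples. Section 3 treats facets, and Section 4 proves the corrected theorems. Section 5 allows more colors per knapsack, and Section 6 concludes.

## 2 Formulation and Counterexamples

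| Symbol | Meaning |
|---|---|
| $N$, $M$ | The sets of $n$ items and $m$ knapsacks |
| $O_i$, $W_j$ | Weight of item $i$ and capacity of knapsack $j$ |
| $x^j$ | The column $(x_{ij})_{i\in N}$ of variables of knapsack $j$ |
| $O(A)$, $u(A)$ | The sums $\sum_{i\in A}O_i$ and $\sum_{i\in A}u_i$ |
| $\mathbf 1_A$ | The characteristic vector of $A\subseteq N$ |

As in [2], we assume $0<O_i\le W_j$ for all $i,j$. A *transversal* is a set containing exactly one item of each color. Let $L_j$ be the set of $u\in[0,1]^N$ satisfying

$$\sum_{i\in N}O_iu_i\le W_j, \tag{1}$$

$$u(S)\le 2\qquad\text{for every transversal }S. \tag{2}$$

The color constraints (2) are omitted when there are at most two colors. The relaxation studied in [2] is

$$L=\Big\{x:\ x^j\in L_j\ \ (j\in M),\quad \sum_{j\in M}x_{ij}\le 1\ \ (i\in N)\Big\}.$$

One maximizes $\sum O_ix_{ij}$, summed over the permitted pairs $(i,j)$. Following [2], a forbidden pair keeps its variable but earns nothing.

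Let $P_j$ and $P$ be the convex hulls of the 0-1 points of $L_j$ and $L$. Both contain the origin and the unit vectors, so both are full-dimensional. The *residual graph* of $x$ is formed by the item-knapsack edges $(i,j)$ with $0<x_{ij}<1$, together with their endpoints.

A set $C$ is a *cover* for knapsack $j$ if $O(C)>W_j$. Its cover inequality, valid for $P_j$, is

$$\sum_{i\in C}(1-u_i)\ge 1. \tag{3}$$

The terms are nonnegative on $[0,1]^N$. Thus a point violating (3) also violates the inequality of every minimal cover inside $C$.

**Example 1: (C) and (F) both fail.** Take three knapsacks of capacity 13. For $j=1,2,3$, take items $a_j,b_j,c_j$ of weights $1,2,1$. The three items $a_j$ share a color, and each of the other six has a color of its own. Item $a_i$ is permitted in the two knapsacks $j\ne i$. Items $b_j$ and $c_j$ are permitted only in knapsack $j$. Put

$$\bar x_{a_ij}=\tfrac12\quad(i\ne j),\qquad \bar x_{b_jj}=1,\qquad \bar x_{c_jj}=\tfrac12,$$

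and set all other variables to zero. Then $\bar x\in L$, and its value is $21/2$.

To see that $\bar x$ is the unique optimum, add the following constraints with the stated multipliers:

$$
\begin{array}{lll}
x_{a_ij}+\sum_l(x_{b_lj}+x_{c_lj})\le2 & (i\ne j), & \text{multiplier }\tfrac12,\\[2pt]
\sum_jx_{a_ij}\le1 & (i=1,2,3), & \text{multiplier }\tfrac12,\\[2pt]
x_{b_jj}\le1 & (j=1,2,3), & \text{multiplier }1.
\end{array}
$$

The right side is $6+\frac32+3=\frac{21}2$. The left side is the objective plus a positive multiple of every forbidden variable. At any optimum, therefore, the forbidden variables vanish and all twelve constraints are tight. Writing $t_j=1-x_{c_jj}$, we get $x_{a_ij}=t_j$ for $i\ne j$, and

$$t_1+t_2=t_1+t_3=t_2+t_3=1.$$

Hence $x=\bar x$. Being the unique optimum, $\bar x$ is a vertex.

The column $\bar x^j$ is the midpoint of the packings $\{b_j,c_j\}$ and $\{b_j\}\cup\{a_i:i\ne j\}$. Each is a feasible solution when the other knapsacks are left empty. So $\bar x$ satisfies *every* valid inequality in the variables of one knapsack. Moreover, the total item weight is 12, so no cover exists and no knapsack constraint is tight. The argument is unchanged if the forbidden variables are deleted. □

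This is the odd-cycle construction familiar from covering and location problems. The residual graph is a six-cycle with three pendant edges. Case B in Section 5 of [2] assumes that alternately raising and lowering the variables on a cycle preserves the color constraints. Here the two cycle items at a knapsack have the same color. They never occur in the same color constraint, so their changes do not cancel.

**Example 2: (C) fails on a tree, without assignment restrictions.** Take one knapsack of capacity 5 and four items $g,a,b,b'$ of weight 2. Only $b$ and $b'$ share a color. The feasible point $u=(1,\frac12,\frac12,\frac12)$ is the unique solution of the tight constraints

$$u_g=1,\qquad u_g+u_a+u_b=2,\qquad u_g+u_a+u_{b'}=2,\qquad 2u(N)=5.$$

It is thus a vertex, and it is optimal because it fills the knapsack. Every cover has at least three items, at least two of which have value $\frac12$. Hence (3) always holds. □

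Example 2 refutes Theorem 5.2 of [2], which asserts that a tight knapsack constraint yields a violated minimal cover.

## 3 Facets

Nontrivial facets of one knapsack remain facets when further knapsacks are added. This principle is due to Gottlieb and Rao [5]; see also [3] for the multiple knapsack polytope. The standard argument works with colors.

**Lemma 3.1** *An inequality defining a facet of $P_j$, other than a bound $u_i\le1$, defines a facet of $P$ when applied to $x^j$. Consequently, if $x\in L$ and $x^j\notin P_j$, then $x$ violates a facet defining inequality of $P$ in the variables of knapsack $j$.*

**Proof:** Take $n$ affinely independent 0-1 points of the facet, leaving the other knapsacks empty. For each item $i$, the facet does not lie in the hyperplane $u_i=1$, so it contains a packing that omits $i$. For each $l\ne j$, put that packing in knapsack $j$ and item $i$ in knapsack $l$. This is the only listed point with $x_{il}=1$. We thus have $mn$ affinely independent tight points.

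For the second assertion, $x^j$ violates some facet inequality of $P_j$, and it violates no bound. □

### 3.1 Color Constraints

Fix a knapsack $j$ and a transversal $S=\{1,\dots,k\}$ with $k\ge3$ and $O_1\le\dots\le O_k$. A set *fits* if it is not a cover for $j$. A constraint is *redundant* if deleting it admits no new 0-1 solution. The next statement is Theorems 3.5 and 3.9 of [2], and the proof condenses theirs.

**Theorem 3.2** *The constraint $x^j(S)\le2$ is redundant if and only if every triple in $S$ is a cover for $j$ or lies in another transversal.*

**Proof:** The 0-1 solutions of the remaining constraints are closed under removal of items. So one of them violates $x^j(S)\le2$ exactly when some triple of $S$, placed alone in knapsack $j$, is such a solution. This means that the triple fits and lies in no other transversal. □

For $l\notin S$, let $T_l$ consist of $l$, the item $s(l)\in S$ of the same color, and a lightest item of $S\setminus\{s(l)\}$.

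**Theorem 3.3** *The constraint $x^j(S)\le2$ defines a facet of $P$ if and only if $\{2,3\}$, $\{1,k\}$ and all the sets $T_l$ fit.*

**Proof:** If these sets fit, then

$$\{1,2\},\quad\{1,3\},\quad\{2,3\},\qquad \{1,i\}\ \ (4\le i\le k),\qquad T_l\ \ (l\notin S)$$

are $n$ feasible tight packings. The first three are linearly independent, and each later one introduces a new item. Lemma 3.1 now applies.

Conversely, a tight packing contains exactly two items of $S$.

- If $\{2,3\}$ does not fit, it must contain item 1.
- If $\{1,k\}$ does not fit, it must omit item $k$.
- If $T_l$ does not fit, it must omit $l$, because with $l$ present one of its two items of $S$ would have to be $s(l)$.

In each case the face lies in a second hyperplane, so it is not a facet. □

Necessity gives Theorems 3.8 and 3.11 of [2]. Theorems 3.6 and 3.10 there assume that every pair in $S$ fits together with every item outside $S$. They follow from sufficiency when $S\ne N$. That proviso is needed: for three differently colored items of weight 2 and capacity 3, the assumption is vacuous and the face is empty.

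## 4 Cutting Off Basic Fractional Solutions

The closest earlier result is that of Gottlieb and Rao [5], who proved the analogue of (F) for the generalized assignment problem, which has no colors. We claim no novelty for the colorless case.

Our tool is the standard comparison of fractional variables with tight constraints, as in [7]. The use of a dependency between the two sides of a bipartite graph is familiar from iterative rounding [6]. The count in Theorem 4.5 is of Shapley–Folkman type; see [1, 8].

### 4.1 Minimal Cover Inequalities

**Lemma 4.1** *Let $u\in[0,1]^N$ satisfy (1) with equality and satisfy all cover inequalities of knapsack $j$. Let $F\neq\emptyset$ be its set of fractional coordinates. If $u(F)\le1$ or $u(F)\ge|F|-1$, then $|F|\ge2$ and all items of $F$ have the same weight.*

**Proof:** Put $I=\{i:u_i=1\}$ and $R=W_j-O(I)=\sum_{i\in F}O_iu_i$.

Suppose $u(F)\le1$. By (3), no set $I\cup\{i\}$ with $i\in F$ is a cover. Thus

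$$\max_{i\in F}O_i\le R\le u(F)\max_{i\in F}O_i\le\max_{i\in F}O_i.$$

Equality throughout gives equal weights and $u(F)=1$.

Suppose $u(F)\ge|F|-1$. Since $I\cup F$ is a cover, (3) forces $\sum_{l\in F}(1-u_l)=1$. By (3) again, no set $I\cup(F\setminus\{i\})$ with $i\in F$ is a cover. Hence

$$O_i\ge O(F)-R=\sum_{l\in F}(1-u_l)O_l\qquad(i\in F).$$

The right side is an average of the weights with positive coefficients, so the weights are equal.

In both cases $u(F)$ is an integer, so $|F|\ge2$. □

**Theorem 4.2** *Let $x$ be a fractional vertex of $L$. Suppose each tight color constraint contains all or none of the fractional variables of its knapsack. Then $x$ violates a minimal cover inequality of some knapsack. It also violates a facet defining inequality of $P$ in the variables of that knapsack.*

**Proof:** The last assertion follows from the first by Lemma 3.1. Suppose then that $x$ violates no cover inequality, and let $e$ be its number of fractional variables. We find $d\ne0$, supported on these variables, that preserves every tight constraint. Then $x\pm\varepsilon d\in L$ for small $\varepsilon>0$, a contradiction.

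Consider a knapsack $j$ whose set $F$ of fractional items has size $f\ge1$. Its tight constraints impose at most two equations:

$$(A_j)\quad\sum_{i\in F}d_{ij}=0,\qquad\qquad (B_j)\quad\sum_{i\in F}O_id_{ij}=0.$$

Equation $(A_j)$ arises from a tight color constraint containing $F$. In that case $x^j(F)\in\{1,2\}$ and $f\ge2$. Equation $(B_j)$ arises when (1) is tight.

*These requirements amount to at most $f/2$ equations, and if to exactly $f/2$, then $(A_j)$ is one of them.* This is immediate except when $(B_j)$ arises with $f\le2$, or both arise with $f=3$. In those cases Lemma 4.1 applies. It shows that $f\ge2$ and that $(B_j)$ is equivalent to $(A_j)$, so we keep $(A_j)$ alone.

A tight assignment constraint containing a fractional variable contains at least two, and imposes $\sum_jd_{ij}=0$. So the items, like the knapsacks, contribute at most $e/2$ equations.

If there are fewer than $e$ equations in all, a nonzero solution exists. If there are exactly $e$, then every $(A_j)$ is present and every fractional variable occurs in an item equation. The sum of the $(A_j)$ then equals the sum of the item equations. The rank is again less than $e$, and a nonzero solution exists. □

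**Corollary 4.3** *Fix the items and their colors. Statement (C) holds for all choices of knapsacks, weights, capacities and permitted pairs if and only if there are at most two colors or no two items share a color.*

**Proof:** With at most two colors there are no color constraints. If no color is repeated, the only transversal is $N$. Theorem 4.2 applies in both cases.

Any other coloring contains four items colored as in Example 2. Give all items weight 2, take one knapsack of capacity 5, and extend the point of that example by zeros. It is still an optimal vertex. Every cover contains two items of value at most $\frac12$, so (3) holds. □

### 4.2 Arbitrary Colorings

We first describe the fractional vertices for one knapsack.

**Lemma 4.4** *At a fractional vertex $u$ of $L_j$, constraint (1) is tight, and one of the following holds.*

1. *Exactly one coordinate of $u$ is fractional.*
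2. *$u=\mathbf 1_D+(1-t)\mathbf 1_A+t\mathbf 1_B$ with $0<t<1$, where $D,A,B$ are nonempty monochromatic sets of three different colors and $O(A)<O(B)$.*

**Proof:** Call $d$ a *move* if $u\pm\varepsilon d$ satisfies the bounds and the color constraints for small $\varepsilon>0$. The moves form a linear space, which we show below is nonzero. Since $u$ is a vertex, (1) must then be tight, and every nonzero move must change the total weight. So this space has dimension one.

If no color constraint is tight, the unit vector of every fractional coordinate is a move. This gives case 1.

Otherwise, let $y_c$ be the largest value of $u$ on color $c$, so that $\sum_cy_c=2$. Let $p$ count the fractional coordinates strictly below the maximum of their color. Let $q$ count the fractional $y_c$. Then $q\ne1$ and $p+q>0$.

Each of the $p$ coordinates can move alone. For two colors with fractional maxima, we can raise all maximizers of one and lower all maximizers of the other by the same amount. This gives $p+\max(q-1,0)\ge1$ independent moves. Hence $(p,q)$ is $(1,0)$ or $(0,2)$.

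The first possibility is case 1. In the second, the two fractional maxima sum to 1 and exactly one color has maximum 1, so $u$ has the form in case 2. Since $\mathbf 1_B-\mathbf 1_A$ is a move, $O(A)\ne O(B)$, and we name the lighter set $A$. □

**Theorem 4.5** *Let $x$ be a vertex of $L$ whose residual graph has a component $T$ that is a tree. Then $x^j$ is a fractional vertex of $L_j$ for some knapsack $j$ of $T$. The knapsack constraint of $j$ is tight, and $x$ violates a facet defining inequality of $P$ in the variables of $j$.*

**Proof:** Suppose that no such column is a vertex. For each knapsack $j$ of $T$, choose $d^j\ne0$ with $x^j\pm d^j\in L_j$. It is supported on the items adjacent to $j$ in $T$.

Root $T$ at a knapsack. Each item of degree at least two has a child, so there are fewer such items than knapsacks in $T$. Hence there are numbers $\lambda_j$, not all zero, such that $\sum_j\lambda_jd^j_i=0$ for each such item $i$. An item of degree one has a slack assignment constraint, since its variables have a nonintegral sum.

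For small $\varepsilon>0$, changing the columns by $\pm\varepsilon\lambda_jd^j$ therefore gives two distinct points of $L$ with midpoint $x$. This is a contradiction.

So some $x^j$ is a fractional vertex of $L_j$. It is not a convex combination of 0-1 points of $L_j$, and Lemma 3.1 supplies the facet. Lemma 4.4 gives tightness. □

Theorem 4.5 contains Lemma 5.1 of [2] and the forest case of Theorem 5.3 there.

A violated inequality can also be written down directly, although it need not be a facet. In case 1 of Lemma 4.4, the support of $u=x^j$ is a violated cover. In case 2, $D\cup B$ is a cover. Choose $a\in A$ and $g\in D$, and consider

$$u_a+\sum_{i\in D}(1-u_i)+\sum_{b\in B}(2-u_a-u_g-u_b)\ge1. \tag{4}$$

At a feasible packing every term is a nonnegative integer. If all terms vanished, the packing would contain $D\cup B$. So (4) is valid, while its left side at $x^j$ is $1-t<1$. In Example 2 it reads $3u_g+u_a+u_b+u_{b'}\le4$.

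## 5 More Than Two Colors per Knapsack

Now let each knapsack accept $K\ge2$ colors, so that (2) becomes $u(S)\le K$. The extension of the facet results to this setting is left open in Section 6 of [2]. Use the notation of Section 3.1 with $k>K$. Let $T_l$ now consist of $l$, $s(l)$ and the $K-1$ lightest items of $S\setminus\{s(l)\}$.

**Theorem 5.1** *The constraint $x^j(S)\le K$ defines a facet if and only if $\{2,\dots,K+1\}$, $\{1,\dots,K-1,k\}$ and all the sets $T_l$ fit.*

**Proof:** Suppose these sets fit. The $K$-subsets of $\{1,\dots,K+1\}$ then fit, and they are linearly independent. Append $\{1,\dots,K-1,i\}$ for $K+1<i\le k$, and then the sets $T_l$. Each introduces a new item, so we have $n$ independent tight packings. Apply Lemma 3.1, whose proof does not depend on $K$.

Conversely, if one of the stated sets does not fit, then every tight packing contains 1, omits $k$, or omits $l$, respectively. The face is then not a facet. □

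The facet conclusion of Theorem 4.5 holds for every $K$, since its proof never uses the form of the color constraints. Example 1 also extends. Give each knapsack $K-2$ further items like $b_j$, each of a new color, and raise the capacities above the total weight. The same multipliers prove uniqueness, and each column is again the midpoint of two feasible packings. We claim Theorem 4.2 and Corollary 4.3 only for $K=2$.

## 6 Summary and Conclusions

A fractional optimal vertex of the MKCP relaxation can satisfy every valid inequality of every single knapsack, so the separation theorem of [2] needs an added hypothesis. Its cover form is valid for all data exactly when there are at most two colors or all colors are distinct. Its facet form is valid for any coloring when the residual graph has a tree component. Each of these positive results rests on one count of linear equations.

Example 1 shows that a cutting plane method for the general problem needs inequalities involving several knapsacks. Describing those that arise from cycles within one color class is a natural next question.
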